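\documentclass{article}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\begin{document}
\title{The Adiabatic Response of Gaussian Random Matrices\\
at the Band Center: An Elementary Derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auslaender and Fishman found closed formulas for the finite time
integral of the force autocorrelation function in the random matrix
model $H_1\cos X+H_2\sin X$. Their derivation rests on the two level
form factors of the Gaussian ensembles, which are taken from the
literature. Here the formulas are proved directly from the joint
density of the levels, for the orthogonal, unitary and symplectic
ensembles together. As in their work, the initial level is placed at
the center of the band and the matrix size tends to infinity, with time
measured in units of the Heisenberg time. Reflection symmetry about the
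initial level reduces the problem to one coefficient of an ordinary
determinant. Quaternion determinants, matrix kernels and
Plancherel--Rotach asymptotics are not needed, and both even and odd
matrix sizes are covered. The long time behavior of the nearest
neighbor approximation is obtained by a rotation of the contour of
integration.
\end{abstract}

%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%
A slow classical coordinate $X$ that is coupled to a fast chaotic
system feels a fluctuating force. To first order beyond the adiabatic
approximation, the resulting friction is governed by the time integral
of the autocorrelation function of this force \cite{BR,Jarzynski}. If
the fast system is quantum mechanical, and is prepared in an eigenstate
$|n\rangle$ of its Hamiltonian $H(X)$, the correlation function and its
integral are:
\begin{equation}\label{Idef}
C(t)=\sum_{m\neq n}\left|\left(\frac{dH}{dX}\right)_{nm}\right|^2
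\cos\frac{(E_n-E_m)t}{\hbar},
\qquad I(t)=\int_0^t C(t')\,dt'.
\end{equation}
Berry and Robbins \cite{BR} showed that a discrete spectrum leaves no
friction at infinite time, although friction is present classically.
The passage between the two regimes is described by $I(t)$.

Auslaender and Fishman (AF) \cite{AF,AFletter} calculated the average
of $I(t)$ in a random matrix model due to Austin and Wilkinson
\cite{AW}. Their main result is an explicit formula, valid for large
matrices, for each of the Gaussian orthogonal, unitary and symplectic
ensembles (GOE, GUE and GSE). It shows that the average decays like
$1/t$ for GOE, vanishes beyond the Heisenberg time for GUE, and
vanishes beyond twice that time for GSE. AF express the average through
the two level form factor, and quote the form factor from Mehta's book
\cite{Mehta}. Most of the proof is contained in this quotation.

The form factor has been derived in several ways. Dyson \cite{Dyson}
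and Mehta \cite{Mehta71} wrote the correlation functions as quaternion
determinants. The most direct treatment of all three ensembles known to
us is that of Tracy and Widom \cite{TW}. They apply integration
formulas of Andr\'eief and de Bruijn to a measure with point masses,
and convert the outcome into the Fredholm determinant of a $2\times2$
matrix kernel. The entries of the kernel must then be evaluated
\cite{TW,Widom}, and their limits are found from the asymptotics of
Hermite functions (see \cite{AGZ}, Section 3.9). Orthogonal ensembles
of odd size call for a further calculation \cite{odd}. For even values
of the Dyson index $\beta$ one can also use differential equations
derived from the Selberg integral \cite{Forrester}. Recently Qu and
Valk\'o \cite{QV} treated all $\beta>0$ by conditioning on a level at
the origin and using a stochastic differential equation, and recovered
the classical formulas for $\beta=2,4$.

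In the present paper the formulas of AF are proved without any of these
results on level correlations. The initial level is placed at $E_n=0$,
as prescribed by AF. The ensemble, the condition $E_n=0$ and the cosine
in (\ref{Idef}) are then all invariant under $E\to-E$. It has been
known since the work of Mehta and Gaudin on symmetric gaps \cite{MG}
that this symmetry turns GOE averages into ordinary determinants of
half the size (see also \cite{BF}). We combine their observation with
the point mass of Tracy and Widom. A mass at the origin respects the
symmetry and changes the matrix by a term of rank one. The required
average can therefore be read off from the first terms in the expansion
of a determinant, in the same way for the three ensembles.

In Section \ref{SecRMT} the model is defined and the formulas are
proved. In Section \ref{SecNN} the long time behavior of the nearest
neighbor approximation of AF is derived. In Section \ref{SecSum} the
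argument is compared with the earlier ones.

%%%%%%%%%%%%%%
\section{The random matrix model}\label{SecRMT}
%%%%%%%%%%%%%%

\subsection{The model and the result to be proved}

Let $H(X)=H_1\cos X+H_2\sin X$, where $H_1$ and $H_2$ are independent
$N\times N$ Hermitian matrices with density proportional to
$\exp(-\tr H^2/4\mu^2)$. The entries are real, complex or quaternion
for $\beta=1,2,4$ (GOE, GUE, GSE), and for GSE a Kramers doublet is
counted as one level. The unordered levels have the joint density
\begin{equation}\label{jpdf}
\mathrm{const}\times\prod_{a<b}|E_a-E_b|^\beta\prod_a e^{-E_a^2/4\mu^2}.
\end{equation}
We write $\langle\ldots\rangle$ for the ensemble average under the
condition $E_n=0$. This means that one argument of (\ref{jpdf}) is set
to zero and the density of the others is normalized. The semicircle
density at the center of the band is
$\overline\rho=\sqrt{N/\beta}/(\pi\mu)$, the Heisenberg time is
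$T_H=2\pi\hbar\overline\rho$, and $\tau=t/T_H$.

The result of AF is the following. \emph{For $\beta=1,2,4$ and every
fixed $\tau>0$ the limit
\begin{equation}\label{Jdef}
J_\beta(\tau)=\lim_{N\to\infty}
\frac{\langle I(\tau T_H)\rangle}{\beta\mu^2T_H}
\end{equation}
exists, and is given by Eqs.~\ref{JGOE}--\ref{JGSE} below.}

The first step is theirs. The pair $(H,dH/dX)$ is a rotation of
$(H_1,H_2)$, and so it has the same distribution. Given $H$, the matrix
of $dH/dX$ in the eigenbasis of $H$ is therefore a member of the
ensemble, and its off-diagonal elements have mean square modulus
$\beta\mu^2$. Hence:
\begin{equation}\label{sum}
\frac{\langle I(\tau T_H)\rangle}{\beta\mu^2T_H}
=\Big\langle\sum_{m\neq n}f_\tau(\overline\rho E_m)\Big\rangle,
\qquad
f_\tau(x)=\int_0^\tau\cos(2\pi qx)\,dq=\frac{\sin 2\pi\tau x}{2\pi x}.
\end{equation}

For GOE and GUE put $x=\overline\rho E$ and $d=N$. For GSE put
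$x=2\overline\rho E$ and $d=2N$. Let $\lambda=\pi/\sqrt{2d}$, and let
$\phi_0,\phi_1,\ldots$ be the orthonormal oscillator functions with
$\phi_0\propto e^{-\lambda^2x^2/2}$. The function $\phi_j$ has the
parity of $j$. With $\gamma_j=\lambda\sqrt{j/2}$,
$\alpha_l=\binom{2l}{l}4^{-l}$ and
$\hat\psi(p)=\int\psi(x)e^{-2\pi ipx}dx$, the textbook properties that
will be used are:
\begin{gather}
\phi_j'=\gamma_j\phi_{j-1}-\gamma_{j+1}\phi_{j+1},\qquad
\lambda^2x\phi_j=\gamma_j\phi_{j-1}+\gamma_{j+1}\phi_{j+1},
\label{ladder}\\
\phi_j''+w_j\phi_j=0,\qquad w_j(x)=(2j+1)\lambda^2-\lambda^4x^2,
\label{ode}\\
\phi_{2l}(0)=(-1)^l\frac{\sqrt{\lambda\alpha_l}}{\pi^{1/4}},\qquad
\hat\phi_j(p)=(-i)^j\frac{\sqrt{2\pi}}{\lambda}\,
\phi_j\!\left(\frac{2\pi p}{\lambda^2}\right).
\label{origin}
\end{gather}
Let $M$ be the largest even integer not exceeding $d$. The spans of the
even and of the odd $\phi_j$ with $j<M$ are denoted by $\mathcal E$ and
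$\mathcal O$. By (\ref{ladder}) and a count of dimensions,
differentiation maps $\mathcal E$ onto $\mathcal O$, and it maps
$\mathcal O$ onto the functions in $\mathcal E+\mathbb R\phi_M$ whose
integral is zero.

\subsection{The density of levels around the initial level}

In the variable $x$ the Gaussian factor of (\ref{jpdf}) is proportional
to $\phi_0$ for GOE, and to $\phi_0^2$ for GUE and GSE. By the
Vandermonde formula and its confluent form, the joint density $P$ is
proportional, for $\beta=1,2,4$ respectively, to:
\[
\det[\phi_j(x_a)]\prod_{a<b}\sgn(x_b-x_a),\qquad
\big(\det[\phi_j(x_a)]\big)^2,\qquad
\det[\phi_j(x_a),\phi_j'(x_a)],
\]
where $0\le j<d$. The formulas of Andr\'eief and de Bruijn
\cite{deBruijn}, which hold for arbitrary functions $\phi_j$ and any
measure $\nu$ for which the integrals converge, state that the
integrals of these three expressions against $\prod_a d\nu(x_a)$ are
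$N!$ times
\begin{equation}\label{dB}
\begin{gathered}
\Pf\Big[\iint\sgn(y-x)\,\phi_i(x)\phi_j(y)\,d\nu(x)\,d\nu(y)\Big],\\
\det\Big[\int\phi_i\phi_j\,d\nu\Big],\qquad
\Pf\Big[\int(\phi_i\phi_j'-\phi_i'\phi_j)\,d\nu\Big].
\end{gathered}
\end{equation}
For odd $N$ the first matrix is bordered antisymmetrically by the
column $\int\phi_i\,d\nu$.

Let $f$ be bounded, continuous and even, and choose:
\[
d\nu=\big[1+uf(x)+v\,\delta(x)\big]dx,\qquad
Z=\int P\prod_a d\nu(x_a).
\]
Then $\langle\sum_{m\ne n}f(x_m)\rangle$ is the coefficient of $uv$ in
$Z$ divided by the coefficient of $v$.

Since $\nu$ is even, an entry of either Pfaffian vanishes when $i$ and
$j$ have the same parity, and the border vanishes for odd $i$. Each
Pfaffian is thus, up to sign, the determinant of the block with even
rows and odd columns, the border being counted among the columns.
Consequently $Z$ is proportional to $\det[B(g_i,h_j)]$, where the $g_i$
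and the $h_j$ are any bases of the spaces on which the following
bilinear form is taken.
\begin{itemize}
\item For GOE,
\[
B(g,h)=\int g(x)\Big[h(\infty)-\int_{|x|}^\infty h'\,d\nu\Big]d\nu(x).
\]
If $N$ is even then $g,h\in\mathcal E$, and $B$ is half the entry in
(\ref{dB}) formed from $g$ and the odd function $-h'$. If $N$ is odd
then $g\in\mathcal E+\mathbb R\phi_M$ and $h\in\mathcal E+\mathbb R$,
and $h=1$ gives the border.
\item For GUE, $B(g,h)=\int gh\,d\nu$ on the span of
$\phi_0,\ldots,\phi_{N-1}$.
\item For GSE, $B(g,h)=\frac12\int(gh-Gh')\,d\nu$, where
$h\in\mathcal E$ and $g=G'$ with $G\in\mathcal O$.
\end{itemize}
From now on $G(x)=\int_0^x g$, and similarly
$\Phi_j(x)=\int_0^x\phi_j$. Put $\{g,h\}=gh$ for GUE, and
$\{g,h\}=gh-Gh'$ for GOE and GSE. Put $\theta=\frac12$ for GSE and
$\theta=1$ otherwise. The three forms then have the common expansion:
\begin{equation}\label{B}
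\begin{split}
B(g,h)={}&\int gh\,dx+\theta u\int f\,\{g,h\}\,dx+\theta v\,g(0)h(0)\\
&-\delta_{\beta1}\,uv\,g(0)\int_0^\infty fh'\,dx+O(u^2).
\end{split}
\end{equation}
For GUE and GSE this is immediate. For GOE the square bracket equals
$h(x)-u\int_{|x|}^\infty fh'$, because $h'(0)=0$, and interchanging the
integrations gives $\int g(x)\int_{|x|}^\infty fh'=\int fGh'$.

Choose dual bases, $\int g_ih_j\,dx=\delta_{ij}$; they are listed
below. The matrix takes the form
$1+u\mathsf U+v\mathsf V+uv\mathsf W+O(u^2)$. In its determinant the
coefficient of $v$ is $\tr\mathsf V$, and the coefficient of $uv$ is
$\tr\mathsf U\tr\mathsf V-\tr\mathsf{UV}+\tr\mathsf W$. Since
$\mathsf V_{ij}=\theta g_i(0)h_j(0)$ has rank one, these traces involve
only the three functions
\[
\sigma=\sum_j\{g_j,h_j\},\qquad g=\sum_jh_j(0)\,g_j,\qquad
h=\sum_jg_j(0)\,h_j .
\]
Indeed, $\tr\mathsf U=\theta\int f\sigma$, $\tr\mathsf V=\theta g(0)$,
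$\tr\mathsf{UV}=\theta^2\int f\{g,h\}$ and
$\tr\mathsf W=-\delta_{\beta1}\int_0^\infty fh'$. Dividing the two
coefficients one obtains the exact formula:
\begin{equation}\label{R}
\Big\langle\sum_{m\neq n}f(x_m)\Big\rangle=\theta\int fR\,dx,\qquad
R=\sigma-\frac{\{g,h\}+\frac12\delta_{\beta1}\sgn(x)\,h'}{g(0)} .
\end{equation}
The right hand side of (\ref{sum}) is therefore $\int f_\tau R$ for GOE
and GUE. For GSE it is $\int f_{\tau/2}R$, since
$f_\tau(x/2)=2f_{\tau/2}(x)$.

The dual bases are found by inspection. For even $j$ let
$c_j=\int\phi_j$, which is positive by (\ref{origin}), and let
$\xi=\sum_{j<M,\ j\ \mathrm{even}}c_j\phi_j$. The function $\eta$ in
the list records the departure from the oscillator basis.
\begin{enumerate}
\item[(a)] GOE, $N$ even: $g_j=h_j=\phi_j$ for even $j<M$, and
$\eta=0$.
\item[(b)] GUE: $g_j=h_j=\phi_j$ for $j<N$, and $\eta=(N-M)\phi_M$.
\item[(c)] GSE: $g_j=\phi_j-c_j\phi_M/c_M$ and $h_j=\phi_j$ for even
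$j<M$, and $\eta=-\xi/c_M$.
\item[(d)] GOE, $N$ odd: the pairs of (c) together with
$g_M=\phi_M/c_M$, $h_M=1$, and $\eta=(1-\xi)/c_M$.
\end{enumerate}
In each case $\sum g_j(x)h_j(y)=\sum_{j<M}\phi_j(x)\phi_j(y)
+\phi_M(x)\eta(y)$, where odd $j$ are included only for GUE. Setting
$y=0$ or $x=0$ gives:
\begin{equation}\label{gh}
g=k+\eta(0)\,\phi_M,\qquad h=k+\phi_M(0)\,\eta,\qquad
k=\sum_{j<M}\phi_j(0)\,\phi_j .
\end{equation}

To find $\sigma$, note that by (\ref{ladder}) the following sum
telescopes:
\[
\sum_{j<M,\ j\ \mathrm{even}}
\big[\phi_j'(x)\phi_j(y)+\phi_{j+1}(x)\phi_{j+1}'(y)\big]
=-\gamma_M\,\phi_{M-1}(x)\,\phi_M(y).
\]
Let $Q=\sum_{j<M}\phi_j^2$. Setting $y=x$, and integrating over all
$y$, one finds respectively:
\begin{equation}\label{derivs}
Q'=-2\gamma_M\phi_{M-1}\phi_M,\qquad
\eta'=\gamma_M\phi_{M-1}\quad\mbox{in cases (c) and (d)}.
\end{equation}
Integrating over $y$ from $0$ to $x$ gives
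$\sum_{j<M,\ j\ \mathrm{even}}(\phi_j^2-\Phi_j\phi_j')
=Q+\gamma_M\phi_{M-1}\Phi_M$. For GOE and GSE, $\sigma$ is this sum
plus $\phi_M\eta-\Phi_M\eta'$, while for GUE it is $\sum g_jh_j$.
Therefore:
\begin{equation}\label{sigma}
\sigma=Q+\gamma_M\phi_{M-1}\Phi_M\quad\mbox{in case (a)},\qquad
\sigma=Q+\phi_M\eta\quad\mbox{otherwise}.
\end{equation}

\subsection{The large $N$ limit}

As $N\to\infty$ we have $\lambda\to0$ and $\gamma_M\to\pi/2$. In this
subsection $j$ is $M-1$ or $M$, and all bounds are uniform in large
$N$.

\emph{The origin.} The numbers $\alpha_l$ decrease, and
$\alpha_l\sim(\pi l)^{-1/2}$. Hence (\ref{origin}) gives
$M\phi_M(0)^2\to1$, $c_M\to2/\sqrt\pi$ and
$\xi(0)=\sqrt2\sum_{l<M/2}(-1)^l\alpha_l=O(1)$. In particular
$\eta(0)=O(1)$. From (\ref{ladder}) one obtains
$\phi_{M-1}'(0)=-2\gamma_M\phi_M(0)$ and the Christoffel--Darboux
formula:
\begin{equation}\label{CD}
\lambda^2x\,k(x)=-\gamma_M\phi_M(0)\,\phi_{M-1}(x).
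\end{equation}
Thus $Q(0)=k(0)=M\phi_M(0)^2\to1$.

\emph{Bounded intervals.} We use the classical argument of Sonin. The
even function $\phi_j'^2+w_j\phi_j^2$ has derivative $w_j'\phi_j^2$, so
it is largest at the origin, where it is $O(\lambda^2)$. Since
$w_j\ge\pi^2-1+o(1)$ for $|x|\le\lambda^{-2}$,
\begin{equation}\label{small}
\phi_j,\ \phi_j'=O(\lambda)\qquad\mbox{for }|x|\le\lambda^{-2}.
\end{equation}
The function $\psi=\phi_{M-1}/\phi_{M-1}'(0)$ solves (\ref{ode}) with
$\psi(0)=0$, $\psi'(0)=1$, and $w_{M-1}\to\pi^2$ on bounded intervals.
Therefore it converges there, with two derivatives, to
$\sin(\pi x)/\pi$. By (\ref{CD}), $k(x)=k(0)\int_0^1\psi'(rx)\,dr$, so
that $k\to S$ and $k'\to S'$, where
\[
S(x)=\frac{\sin\pi x}{\pi x},\qquad \Sigma(x)=\int_0^xS.
\]
Eqs.~\ref{gh}--\ref{sigma} and \ref{small} now give $\sigma\to1$,
$g\to S$, $h\to S$ and $h'\to S'$. Hence $R\to1-Y_\beta$ uniformly on
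bounded intervals, with:
\begin{equation}\label{Y}
Y_1=S^2-\Sigma S'+\tfrac12\sgn(x)S',\qquad Y_2=S^2,\qquad
Y_4=S^2-\Sigma S' .
\end{equation}

\emph{Distant levels.} The function $f_\tau$ is not absolutely
integrable, so the contribution of large $|x|$ has to be controlled.
Let $L(x)=\ln(2+|x|)$.

We have $\|k\|_2^2=k(0)$, and by (\ref{ladder}) differentiation has
norm at most $2\gamma_{M+1}$ on the span of $\phi_0,\ldots,\phi_M$. So
$k$, $\phi_j$ and their derivatives are bounded in $L^2$, and hence $k$
and $\phi_j$ are uniformly bounded. By (\ref{origin}) and
(\ref{small}), $\hat\phi_j=O(1)$ for $|p|\le1/(2\pi)$. With the Schwarz
inequality for the remaining $p$ this gives:
\[
|\Phi_j(x)|\le\int|\hat\phi_j(p)|\min(|x|,|p|^{-1})\,dp=O(L(x)).
\]
By (\ref{CD}), $k=O(|\phi_{M-1}|/(\lambda|x|))$. This is $O(1/|x|)$ for
$|x|\le\lambda^{-2}$, and by the Schwarz inequality its integral over
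the rest of the line is $O(1)$. Thus also $\int_0^xk=O(L(x))$.

It follows from (\ref{gh}) and (\ref{derivs}) that $\phi_j$, $g$, $h'$
are bounded in $L^2$, while $\Phi_M$, $\eta$, $h$, $G$ are $O(L)$.
Eqs.~\ref{R} and \ref{sigma} then show that $(R-Q)/L$ is bounded in
$L^2$. Since $f_\tau L$ is square integrable,
$\int_{|x|>x_0}f_\tau(R-Q)$ tends to zero as $x_0\to\infty$, uniformly
in $N$. Finally, $Q\le\int|Q'|\le2\gamma_M$ by (\ref{derivs}), and
$\int_x^\infty f_\tau=O(1/x)$, so an integration by parts gives
$\int_{|x|>x_0}f_\tau Q=O(1/x_0)$.

The limit may therefore be taken under the integral. Using
$\int f_\tau=\frac12$, and Parseval's formula for the even square
integrable function $Y_\beta$, one arrives at:
\begin{equation}\label{limit}
\lim_{N\to\infty}\int f_\tau R\,dx
=\frac12-\int_0^\tau\hat Y_\beta(q)\,dq .
\end{equation}

\subsection{The integral of the correlation function}

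The transform of $S$ is the indicator function $\chi$ of
$[-\frac12,\frac12]$. Hence $\hat Y_2(q)=\max(1-q,0)$ for $q\ge0$.

For GOE write $Y_1=S^2+S'T$, where $T=\frac12\sgn x-\Sigma$ is square
integrable. Since $T'=\delta-S$, its transform is
$(1-\chi(p))/(2\pi ip)$. The convolution theorem gives:
\begin{equation}\label{b1}
\begin{split}
\hat Y_1(q)&=\int_{q-1/2}^{q+1/2}
\Big[\chi(p)+\big(1-\chi(p)\big)\frac{q-p}{p}\Big]dp\\
&=\begin{cases}
1-2q+q\ln(1+2q), & 0\le q\le1,\\[2pt]
-1+q\ln\dfrac{2q+1}{2q-1}, & q\ge1 .
\end{cases}
\end{split}
\end{equation}

For GSE, an integration by parts and Frullani's integral give, for
$q\neq\frac12$:
\[
\begin{split}
\hat Y_1(q)-\hat Y_4(q)&=\int_0^\infty S'(x)\cos(2\pi qx)\,dx\\
&=-1+2q\int_0^\infty\frac{\sin\pi x\,\sin2\pi qx}{x}\,dx
=-1+q\ln\left|\frac{2q+1}{2q-1}\right| .
\end{split}
\]
Hence $\hat Y_4(q)=2-2q+q\ln|1-2q|$ for $0\le q\le1$, and
$\hat Y_4(q)=0$ for $q\ge1$.

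It remains to perform the integral in (\ref{limit}), up to $\tau$ for
GOE and GUE and up to $\tau/2$ for GSE. For GOE the result is:
\begin{equation}\label{JGOE}
J_1(\tau)=\begin{cases}
\frac12-\frac54(\tau-\tau^2)
-\frac12\left(\tau^2-\frac14\right)\ln(1+2\tau), & \tau\le1,\\[4pt]
\frac12\tau-\frac12\left(\tau^2-\frac14\right)
\ln\dfrac{2\tau+1}{2\tau-1}, & \tau\ge1,
\end{cases}
\end{equation}
and expansion of the logarithm gives
$J_1(\tau)=1/(12\tau)+O(\tau^{-3})$ for long times. For GUE:
\begin{equation}\label{JGUE}
J_2(\tau)=\begin{cases}
\frac12(1-\tau)^2, & \tau\le1,\\[2pt]
0, & \tau\ge1 .
\end{cases}
\end{equation}
For GSE, with the logarithmic term read as zero at $\tau=1$:
\begin{equation}\label{JGSE}
J_4(\tau)=\begin{cases}
\frac12-\frac1{16}(14\tau-5\tau^2)-\frac18(\tau^2-1)\ln|1-\tau|,
& \tau\le2,\\[2pt]
0, & \tau\ge2 .
\end{cases}
\end{equation}
These are the three formulas of AF, and the proof is complete.
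Eq.~\ref{limit} is their relation between the integral and the form
factor, the function $b(\tau)$ of \cite{AF,Mehta} being
$\hat Y_1(\tau)$, $\hat Y_2(\tau)$ and $\frac12\hat Y_4(\tau/2)$ in the
three cases.

%%%%%%%%%%%%%%
\section{The long time behavior in the nearest neighbor approximation}
\label{SecNN}
%%%%%%%%%%%%%%
AF also studied an approximation in which only the two neighbors of the
initial level are kept in (\ref{sum}). Their spacing is given the
density $As^\beta e^{-as^2}$, with any $\beta>0$ and $a>0$. With
$y=2\pi\tau$ the approximation is defined by:
\begin{equation}\label{Jnn}
J^{\rm nn}_\beta(\tau)=\frac A\pi\,\mathrm{Im}
\int_0^\infty s^{\beta-1}e^{-as^2+iys}\,ds .
\end{equation}
AF found its decay by means of parabolic cylinder functions, and traced
the outcome to the end point $s=0$. That remark becomes a proof by the
standard rotation of the contour.

The integrand has Gaussian decay in the sector $0\le\arg s\le\pi/8$, so
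we may integrate along $s=e^{i\pi/8}r/y$, $r>0$. By dominated
convergence, $y^\beta$ times the integral tends, as $y\to\infty$, to
\[
e^{i\pi\beta/8}\int_0^\infty r^{\beta-1}
\exp\big(-e^{-3i\pi/8}r\big)\,dr=e^{i\pi\beta/2}\,\Gamma(\beta).
\]
Unless $\beta$ is an even integer, the decay is therefore a power law:
\begin{equation}
J^{\rm nn}_\beta(\tau)\sim
\frac{A\,\Gamma(\beta)\sin(\pi\beta/2)}{\pi\,(2\pi\tau)^\beta}.
\end{equation}
If $\beta$ is an even integer, then differentiating
$\int_0^\infty e^{-as^2}\cos(ys)\,ds$ gives exactly:
\begin{equation}
J^{\rm nn}_\beta(\tau)=\frac{(-1)^{\beta/2}A}{2\sqrt{\pi a}}\,
\frac{d^{\beta-1}}{dy^{\beta-1}}\,e^{-y^2/4a}.
\end{equation}
This is $e^{-\pi^2\tau^2/a}$ times a polynomial of degree $\beta-1$.
These are the two types of decay found by AF.

%%%%%%%%%%%%%%
\section{Summary and Discussion}\label{SecSum}
%%%%%%%%%%%%%%
The formulas of AF were proved for the three Gaussian ensembles, for
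every fixed $\tau>0$, with $N$ tending to infinity through all
integers. The inputs were the joint density (\ref{jpdf}), the general
integration formulas (\ref{dB}) and the elementary properties
(\ref{ladder})--(\ref{origin}) of the harmonic oscillator. The passage
to the limit in the conditionally convergent sum over distant levels,
which is implicit in \cite{AF}, was justified as well.

The closest earlier route is that of \cite{AF} supplemented by
\cite{TW}. It starts from the same formulas (\ref{dB}), but constructs
all correlation functions at all energies before specializing to the
one that is needed. Imposing the symmetry first shortens each stage.
The matrix kernel and its Fredholm determinant are replaced by the
expansion (\ref{B}), which is common to the three ensembles. The part
of the skew-orthogonal polynomials is played by the dual bases
(a)--(d), whose duality is evident, and odd $N$ costs one more pair of
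functions. The asymptotic analysis of kernels in two variables is
replaced by the observation that the oscillator equation becomes
$\psi''+\pi^2\psi=0$. The cluster functions (\ref{Y}), their transforms
and the corrections of rank one in (\ref{sigma}) are of course
classical \cite{Mehta,Dyson,Mehta71,Widom}. Only the route to them is
offered as new.

The calculation also shows why GOE is different. The functions $S$,
$S'$ and $\Sigma$ contain only frequencies $|p|\le\frac12$, so their
products $Y_2$ and $Y_4$ contain none above $1$, and the integral stops
changing at a finite time. For GOE the form $B$ is quadratic in the
measure, because of the sign function in (\ref{dB}). This produces the
$uv$ term of (\ref{B}), and with it the term $\frac12\sgn(x)S'$, whose
frequencies are unbounded. That single term is responsible for the
$1/\tau$ tail.

The method depends on the reflection symmetry, and so on the choice
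$E_n=0$. As in the analytic calculation of AF, the initial level is
specified by its energy. Other initial energies, and an initial level
specified by its position in the ordered spectrum, were not considered.
Nor was the accuracy of the nearest neighbor approximation, which AF
tested numerically.

\end{document}
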